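# Order Scheduling with Setup Times, Precedences and Alternative Families: Optimal Approximation Factors under the Bansal–Khot Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single machine processes weighted jobs that consist of operations, and it needs a setup whenever it changes from one family to another. The operations are partially ordered, with at most $h$ operations on a chain. Each operation may be processed in one of at most $r$ families. A job is finished when all of its operations are.

For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(2+\varepsilon)hr$-approximation for the total weighted completion time. Assuming the Bansal–Khot variant of the Unique Games Conjecture, we show that the factor $2hr-\varepsilon$ is NP-hard to achieve for all fixed $h$ and $r$. More generally, under this assumption the approximation threshold for the weighted $\ell_q$-norm of the completion times is exactly $(q+1)^{1/q}hr$, for every fixed integer $q\ge1$.

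## 1 Introduction

In *order scheduling*, a job is a collection of operations and is of use only once all of them are done. If the operations need different tools or configurations, the scheduler faces a conflict. Finishing one job after another causes many setups, while long batches keep many jobs waiting.

Mäcker, Meyer auf der Heide and Pukrop [14] studied this conflict on a single machine. They gave a $2(1+\sqrt2)$-approximation for the total weighted completion time and a conditional lower bound of $2$. Their algorithm first pretends that each family is set up only once and then repairs the schedule. They asked whether a direct approach does better and whether the lower bound can be raised.

In their model the operations are unordered and each belongs to exactly one family. Their main application, services composed of smaller services, suggests dropping both restrictions: one service may need the output of another, and a service may run under several configurations. The same two features define the *loading time scheduling problem* of Bhatia, Khuller and Naor [2], which comes from manufacturing and asks for the least total setup time. We study the common generalization of these problems and determine how much each feature costs in approximability.

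### 1.1 Contribution & Results

Let $h$ bound the number of operations on a precedence chain, and let $r$ bound the number of families available to an operation. The objective is the weighted $\ell_q$-norm of the job completion times for a fixed integer $q\ge1$. Put $\kappa_q=(q+1)^{1/q}$, so that $\kappa_1=2$.

In Section 4 we introduce a relaxation that pays for repeated setups fractionally, and we show how to round it. Every operation receives a window determined by quantiles of its fractional schedule. The windows along a chain are disjoint, and each is just large enough to contain a suitable setup. The rounding is deterministic and bounds all completion times simultaneously. In Section 5 we derive a polynomial-time approximation with factor
$$(\kappa_q+\varepsilon)\,h\,r$$
for every fixed $\varepsilon>0$. The number of families, $h$ and $r$ may all be part of the input.

In Section 6 we show that, under the Bansal–Khot hypothesis also used in [14], the factor $\kappa_q hr-\varepsilon$ is NP-hard to achieve for **every** fixed triple $(h,r,q)$. This holds even with unit weights, unit setup times and zero processing times. The losses due to orders, precedences and alternatives therefore multiply exactly. For the makespan the threshold is $hr$, and here the ordinary Unique Games Conjecture suffices.

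Two special cases concern earlier work. For $h=r=1$, the model of [14], the threshold is $\kappa_q$. In particular, under their hypothesis their lower bound of $2$ cannot be raised unless P = NP. For $h=q=1$, our lower bound shows under the same hypothesis that the factor $2\Delta$ of Happach and Schulz [6] for AND/OR-precedences is optimal.

## 2 Model

We are given a set $\mathcal F$ of $K$ families with setup times $s(f)$, and a set $\mathcal O$ of operations with a strict partial order $\prec$. Operation $o$ has a nonempty set $A(o)\subseteq\mathcal F$ of admissible families and a processing time $p(o,f)$ for each $f\in A(o)$. A job $j$ is a nonempty subset of $\mathcal O$ with a weight $w(j)$. All these numbers are nonnegative integers. For the algorithm, jobs may overlap and need not cover $\mathcal O$.

A schedule consists of a linear extension of $\prec$ and a family $f(o)\in A(o)$ for each operation. A *batch* is a maximal sequence of consecutive operations with the same family $f$. It is preceded by a setup of length $s(f)$. The completion time $C_o$ is the sum of all setup and processing times up to and including $o$, and $C_j=\max_{o\in j}C_o$. For a nonnegative vector $v$ indexed by the jobs, let
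$$\|v\|=\Big(\sum_j w(j)\,v_j^q\Big)^{1/q}.$$
We minimize $\|C\|$ and denote the optimum by OPT.

Deleting operations from a schedule does not delay the remaining ones, because distinct new batches begin in distinct old batches. We use this fact freely.

Our upper bounds hold for a parameter that refines $hr$. Call a pair $o'\prec o$ *internal* if $A(o')=A(o)=\{f\}$ for some $f$. Let $\lambda$ be the pointwise smallest function with $\lambda(o)\ge|A(o)|$ and
$$\lambda(o)\ge\begin{cases}\lambda(o')&\text{if } o'\prec o\text{ is internal},\\ \lambda(o')+|A(o)|&\text{if } o'\prec o\text{ is not internal}.\end{cases}\tag{1}$$
The *depth* of the instance is $\Lambda=\max_o\lambda(o)$. It satisfies $\Lambda\le hr$. When we pass to a subset of the operations, we keep $\lambda$ and $\Lambda$ unchanged.

## 3 Related Work

The case $h=r=q=1$ was studied by Gerodimos et al. [4] and shown to be strongly NP-hard by Ng et al. [16]. The best published factors that we know of are those of [14]: $2(1+\sqrt2)$ in general and $1+\sqrt2$ for constant $K$. Divakaran and Saks [3] obtained the factor $2$ for jobs with a single operation. Loading time scheduling is the makespan version of our problem with zero processing times. Bhatia et al. [2] analyzed its approximability in terms of $K$.

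Without setups, precedence-constrained scheduling on one machine has a $2$-approximation [5]. This is optimal under a strengthening of the Unique Games Conjecture (UGC) [8] due to Bansal and Khot [1], which we call the *Bansal–Khot hypothesis*. Happach and Schulz [6] gave a $(2\Delta+\varepsilon)$-approximation for a class of AND/OR-precedences with at most $\Delta$ OR-predecessors per job. Their algorithm is the closest to ours. An OR-predecessor, however, is processed only once, so it corresponds to a setup that never expires. For fractional scheduling over a packing polytope, a factor of $2+\varepsilon$ is known for group completion times [13].

Our algorithm uses several known ideas:

- Random $\alpha$-points with density $2\alpha$ appear in Schulz and Skutella [18], and different values of $\alpha$ for different kinds of jobs appear in [6].
- Rounding setup variables by a randomly shifted grid comes from inventory management; see Levi et al. [12].
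- The splitting of the instance in Section 5 follows Sitters and Yang [19].

Our lower bound adapts Svensson's gadget for feedback vertex set [21] and combines it with results of Khot and Regev [9] and of Bansal and Khot [1]. A proof of the UGC has recently been announced [17]. Jansen and Ohnesorge [7] have removed the Bansal–Khot hypothesis from a related makespan lower bound. We rely on neither preprint and state our assumptions explicitly.

## 4 The Fractional Setup Problem

Our rounding procedures give each operation a family $f(o)$ and a real *position* $\theta(o)$. To *sort by positions* means to order the operations by $\theta(o)$, breaking ties first by family and then by a fixed linear extension of $\prec$. Operations with the same position and family then need at most one setup together.

We begin with a relaxation that ignores time. It shows the role of the depth and will be needed later.

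**Lemma 1.** *Let $\bar x,\bar y\ge0$ satisfy $\sum_{f\in A(o)}\bar x_{o,f}=1$ and $\bar x_{o,f}\le\bar y_f$ for all $o$ and $f\in A(o)$. In polynomial time, one can compute a schedule of makespan at most*
$$\Lambda\Big(\sum_f s(f)\bar y_f+\sum_{o,f}p(o,f)\bar x_{o,f}\Big).$$

*Proof.* Choose $f=f(o)$ with $\bar x_{o,f}\ge1/|A(o)|$, put $\theta(o)=\lfloor\lambda(o)\bar y_f\rfloor/\bar y_f$, and sort by positions. Since $1/\bar y_f\le|A(o)|$, we have
$$0\le\lambda(o)-|A(o)|<\theta(o)\le\lambda(o).$$
By (1), a non-internal pair $o'\prec o$ has $\theta(o')<\theta(o)$. An internal pair has a common family and $\theta(o')\le\theta(o)$. So the schedule is feasible.

The positions used by $f$ are multiples of $1/\bar y_f$ in $(0,\Lambda]$, so $f$ is set up at most $\Lambda\bar y_f$ times. The bound on the processing times follows from $\Lambda\bar x_{o,f(o)}\ge1$. ∎

Every schedule yields vectors $\bar x,\bar y$ for which the expression in parentheses is at most its makespan. Minimizing that expression by linear programming therefore gives a $\Lambda$-approximation for the makespan.

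### 4.1 Frames

A batch with a long setup may extend over many time intervals, and a relaxation must not charge that setup in each of them. We therefore fix the places of such batches in advance. A *frame* consists of

- a partition of $\mathcal F$ into *large* and *small* families;
- integers $0\le e_1\le\dots\le e_L$ and *due times* $0\le d_1\le\dots\le d_{L+1}$;
- *slots* $1,\dots,e_L$, each of which is either *open* or *reserved* for one large family.

With $e_0=0$, the slots $e_{\ell-1}+1,\dots,e_\ell$ form *period* $\ell$. The extra due time $d_{L+1}$ is for jobs that do not finish within the slots. A *run* is a maximal sequence of consecutive slots reserved for the same family. Let $\sigma_k=s(f)$ if slot $k$ starts a run of $f$, and let $\sigma_k=0$ otherwise.

The linear program of a frame has the following nonnegative variables.

- $x_{o,f,k}$ is the fraction of $o$ processed with $f\in A(o)$ in slot $k$. It exists if $k$ is reserved for $f$, or if $f$ is small and $k$ is open.
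- $y_{f,k}$ counts the setups of a small family $f$ in an open slot $k$.
- $z_{j,\ell}$, for $1\le\ell\le L+1$, is the fraction of job $j$ that is due at $d_\ell$.

Missing variables are read as zero. For integers $k$, put $X_{o,f}(k)=\sum_{i\le k}x_{o,f,i}$ and $Y_f(k)=\sum_{i\le k}y_{f,i}$. We extend these functions to $[0,e_L]$ by linear interpolation and identify slot $k$ with the interval $(k-1,k]$. Further, let
$$X_o=\sum_fX_{o,f},\qquad B_f=s(f)Y_f+\sum_op(o,f)X_{o,f}.$$
The program minimizes $\sum_jw(j)\sum_\ell d_\ell^q z_{j,\ell}$ subject to
$$X_o(e_L)\le1,\qquad \sum_\ell z_{j,\ell}=1\qquad\text{for all }o,j,\tag{2}$$
$$x_{o,f,k}\le y_{f,k}\qquad\text{for all }o,k\text{ and small }f,\tag{3}$$
$$X_{o'}(k)\ge X_o(k)\qquad\text{for all }o'\prec o\text{ and all }k,\tag{4}$$
$$\sum_{i\le\ell}z_{j,i}\le X_o(e_\ell)\qquad\text{for all }j,\ o\in j\text{ and }\ell\le L,\tag{5}$$
$$\sum_{k\le e_\ell}\sigma_k+\sum_fB_f(e_\ell)\le d_\ell\qquad\text{for all }\ell\le L.\tag{6}$$

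Fix an integer $N\ge4$, which controls the precision. If $d_1>0$, define
$$c=\frac{d_1^2}{2N^2(d_1+\dots+d_L)}.$$
The frame is *fine* if $d_1>0$ and $s(f)\le c/N$ for all small $f$. The program of a fine frame has one more constraint, which limits the work per setup:
$$\sum_op(o,f)x_{o,f,k}\le c\,y_{f,k}\qquad\text{for all }k\text{ and small }f.\tag{7}$$

### 4.2 Transforming Fractional Solutions

For $\alpha\in(0,1]$, let $D_j(\alpha)=d_\ell$, where $\ell$ is the first index with $\sum_{i\le\ell}z_{j,i}\ge\alpha$. A *fallback schedule* is a schedule of all operations with makespan at most $\Lambda(d_{L+1}-d_L)$.

**Theorem 1.** *Suppose we are given a fine frame, a solution of (2)–(7), a fallback schedule and a rational $\alpha\in(0,1]$. In deterministic polynomial time, one can compute a schedule with*
$$C_j\le\Big(1+\frac1N\Big)\frac\Lambda\alpha\,D_j(\alpha)\qquad\text{for every job }j.$$
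*Its makespan is at most $(1+1/N)(\Lambda/\alpha)d_{L+1}$.*

*Proof.* Let $\rho=\Lambda/\alpha\ge1$.

**Windows.** Call $o$ *served* if $X_o(e_L)\ge\lambda(o)/\rho$. By (1) and (4), all predecessors of a served operation are served. For a served operation, let $a_o$ be the first point at which $X_o$ reaches $(\lambda(o)-|A(o)|)/\rho$, and let $b_o$ be the first point at which it reaches $\lambda(o)/\rho$.

On the *window* $(a_o,b_o]$, the function $X_o$ grows by $|A(o)|/\rho$. We can therefore fix a family $f(o)\in A(o)$ with
$$X_{o,f(o)}(b_o)-X_{o,f(o)}(a_o)\ge1/\rho.\tag{8}$$

**Marks.** The *marks* of a large family are all points of the slots reserved for it. A small family $f$ receives an offset $u_f\in(0,1]$, to be chosen later. Its marks are the first points at which $\rho Y_f$ reaches the values $u_f,u_f+1,u_f+2,\dots$. These marks lie in open slots, and the number of them in $(0,\theta]$ is
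$$\lfloor\rho Y_f(\theta)-u_f\rfloor+1.\tag{9}$$

The window of $o$ contains a mark of $f(o)$. For a large family this follows from (8). For a small family it follows from (8), (3) and (9). Let $\theta(o)$ be the *last* mark of $f(o)$ that is at most $b_o$. Then $a_o<\theta(o)\le b_o$.

We sort the served operations by positions. The other operations are appended, with the order and families they have in the fallback schedule.

**Feasibility.** It suffices to consider served operations $o'\prec o$. If the pair is not internal, (1) and (4) give $b_{o'}\le a_o$, and so $\theta(o')<\theta(o)$. If it is internal, they give $b_{o'}\le b_o$. Both operations then use the same marks, so $\theta(o')\le\theta(o)$, and a tie is broken correctly.

**The load of one family.** Fix $\ell\le L$ and write $e=e_\ell$. The served operations with $\theta(o)\le e$ form a prefix of the schedule. We bound its length family by family.

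Let $f$ be large and let $f(o)=f$. The function $X_{o,f}$ is constant between $\theta(o)$ and $b_o$. By (8), $\theta(o)\le e$ therefore implies $\rho X_{o,f}(e)\ge1$. So the processing time of $f$ in the prefix is at most $\rho B_f(e)$. A run contains marks of only one family and needs at most one setup. Hence all setups of large families in the prefix take at most $\sum_{k\le e}\sigma_k$ time.

Now let $f$ be small. Its contribution to the prefix is at most
$$G_{f,\ell}=s(f)\cdot\#\{\text{marks of }f\text{ in }(0,e]\}+\sum_{o:\ f(o)=f,\ \theta(o)\le e}p(o,f).$$
This quantity depends on no offset other than $u_f$. We claim that, for $u_f$ uniform in $(0,1]$,
$$\mathbb E[G_{f,\ell}]\le\rho B_f(e),\qquad\text{and always}\qquad G_{f,\ell}\le\rho B_f(e)+2c.\tag{10}$$

By (9), the number of marks has mean $\rho Y_f(e)$ and is at most $\rho Y_f(e)+1$. Since $s(f)\le c$, it remains to treat the processing times.

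Consider an operation with $f(o)=f$. If $b_o\le e$, then $\rho X_{o,f}(e)\ge1$ by (8). Otherwise, $\theta(o)\le e$ means that $(e,b_o]$ contains no mark of $f$. By (9), (3) and (8), this has probability
$$\big(1-\rho(Y_f(b_o)-Y_f(e))\big)^+\le\big(1-\rho X_{o,f}(b_o)+\rho X_{o,f}(e)\big)^+\le\rho X_{o,f}(e).$$
In both cases $\Pr[\theta(o)\le e]\le\rho X_{o,f}(e)$, which proves the first part of (10).

For the second part, let $e'$ be the maximum of $e$ and the values $b_o$ of all operations counted in $G_{f,\ell}$. There is no mark of $f$ in $(e,e']$, so $\rho(Y_f(e')-Y_f(e))<1$. By (8) and (7), the counted operations have total processing time at most
$$\rho\sum_op(o,f)X_{o,f}(e')\le\rho\sum_op(o,f)X_{o,f}(e)+c.$$
This proves (10).

**Choosing the offsets.** Write $\beta=\rho B_f(e_\ell)$. By (10), some convex combination $G'_{f,\ell}$ of $G_{f,\ell}$ and the constant $\beta+2c$ has mean exactly $\beta$. It satisfies
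$$0\le G_{f,\ell}\le G'_{f,\ell}\le\beta+2c.$$
Its second moment is thus at most $\beta(\beta+2c)$, and its variance is at most $2c\beta$.

The vector $\xi_f=(G'_{f,\ell}-\rho B_f(e_\ell))_{\ell\le L}$ has mean zero. So $\mathbb E|v+\xi_f|^2=|v|^2+\mathbb E|\xi_f|^2$ for every fixed vector $v$, where $|\cdot|$ is the Euclidean norm. We fix the offsets one at a time, each time minimizing the norm of the partial sum of the $\xi_f$. By (6) and the definition of $c$, this gives
$$\Big|\sum_{f\text{ small}}\xi_f\Big|^2\le2c\rho\sum_{\ell\le L}d_\ell=\frac{\rho d_1^2}{N^2}\le\Big(\frac{\rho d_1}{N}\Big)^2.$$
By (9), $\xi_f$ is a step function of $u_f$. Its breakpoints are among the fractional parts of the numbers $\rho Y_f(e_\ell)$ and $\rho Y_f(b_o)$. All means and minima can therefore be computed exactly in polynomial time.

**Completion times.** Summing over the families and using (6), we find that the prefix for period $\ell$ has length at most
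$$\rho d_\ell+\rho d_1/N\le(1+1/N)\rho d_\ell.$$
The appended operations take at most $\rho(d_{L+1}-d_L)$ additional time. This proves the makespan bound, and with it the claim for jobs whose $D_j(\alpha)$ is defined by the index $L+1$.

If $D_j(\alpha)$ is defined by an index $\ell\le L$, then (5) gives $X_o(e_\ell)\ge\alpha\ge\lambda(o)/\rho$ for all $o\in j$. Each such $o$ is served and has $\theta(o)\le b_o\le e_\ell$. So the job lies in the prefix for period $\ell$. ∎

**Corollary 1.** *Suppose we are given a fine frame, a solution of (2)–(7) with objective value $V$, and a fallback schedule. For fixed $N$ and $q$, one can compute in polynomial time a schedule with*
$$\|C\|\le\kappa_q\Lambda(1+1/N)^3V^{1/q}$$
*and makespan at most $2N\Lambda d_{L+1}$.*

*Proof.* Apply Theorem 1 with $\alpha_i=i/(N+1)$ for $i=1,\dots,N$ and keep the best schedule. The makespan bound follows from $(1+1/N)(N+1)\le2N$.

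Since $D_j$ is nondecreasing,
$$\sum_iD_j(\alpha_i)^q\le(N+1)\int_0^1D_j(\alpha)^q\,d\alpha=(N+1)\sum_\ell d_\ell^qz_{j,\ell}.$$
Moreover,
$$\sum_i\alpha_i^q\ge(N+1)\int_0^{\alpha_N}\alpha^q\,d\alpha=\frac{N+1}{(q+1)(1+1/N)^{q+1}}.$$
Average the $N$ values of $\|C\|^q$ with weights proportional to $\alpha_i^q$. These weights cancel the factor $\alpha_i^{-q}$ from Theorem 1. The average is therefore at most $(q+1)\Lambda^q(1+1/N)^{2q+1}V$, and $2q+1\le3q$. ∎

## 5 Approximation Algorithm

It remains to find a good fine frame. We split the instance into groups, each of which matters only on a bounded range of time scales. For each group, the frames can then be enumerated. The splitting uses rough estimates of the completion times.

**Lemma 2.** *In polynomial time, one can compute numbers $m(o)$, each zero or a power of two, with the following properties.*

1. *If $o'\prec o$, then $m(o')\le m(o)$.*
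2. *The vector given by $m_j=\max_{o\in j}m(o)$ satisfies $\|m\|\le8\,\mathrm{OPT}$.*
3. *For any $T\ge0$, a schedule of $\{o:m(o)\le T\}$ with makespan at most $2\Lambda T$ can be computed in polynomial time.*

*Proof.* Let $t_1=0$ and $t_\ell=2^{\ell-2}$ for $2\le\ell\le L$. Choose $L\ge2$ minimal with $t_L\ge\sum_o\max_{f\in A(o)}(s(f)+p(o,f))$. Take the frame in which all families are small, every period is one open slot, $d_\ell=2t_\ell$, and $d_{L+1}=d_L$. Solve the program (2)–(6) with the additional constraints $X_o(L)=1$.

An optimal schedule yields a feasible solution. Assign each operation and each job to the first $\ell$ for which it is complete at time $t_\ell$, and set $y_{f,\ell}=1$ for the families used in slot $\ell$. The load of this slot is at most $t_\ell$, so (6) holds. Completion times are integers, so each due time is at most four times the corresponding completion time. The optimal value of the program is thus at most $(4\,\mathrm{OPT})^q$.

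In an optimal solution, let $m(o)=d_\ell$ for the first $\ell$ with $X_o(\ell)\ge1/2$. Property 1 follows from (4). By (5), at least half of job $j$ has a due time of at least $m_j$. Hence $\|m\|^q\le2(4\,\mathrm{OPT})^q$, which gives property 2.

For property 3, let $\ell\le L$ be the last index with $d_\ell\le T$. Apply Lemma 1 with $\bar x_{o,f}=X_{o,f}(\ell)/X_o(\ell)\le2X_{o,f}(\ell)$ and $\bar y_f=2Y_f(\ell)$, and use (6). ∎

Let $M=N^{3q}$. For a shift $a\in\{0,\dots,M-1\}$, put $T_i=2^{a+iM}$ for $i\in\mathbb Z$. *Group $i$* is the instance whose operations are those with $T_{i-1}<m(o)\le T_i$. Its jobs are those with $T_{i-1}<m_j\le T_i$, restricted to these operations.

For a job of group $i$, let $\tau_j=T_{i-1}$. If $m_j=0$, let $\tau_j=0$. As $a$ varies, $\tau_j$ runs through $m_j/2,\dots,m_j/2^M$. So the average of $\tau_j^q$ is at most $m_j^q/M$. We fix the shift that minimizes $\|\tau\|$ and obtain
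$$\|\tau\|\le\|m\|/N^3\le8\,\mathrm{OPT}/N^3.\tag{11}$$

Let $C^*$ be the vector of job completion times in an optimal schedule of the whole instance.

**Lemma 3.** *For fixed $N$ and $q$, one can compute in polynomial time a schedule of group $i$ with makespan at most $8N^2\Lambda T_i$ whose completion times $C'_j$ satisfy*
$$\sum_jw(j)(C'_j)^q\le\big(\kappa_q\Lambda(1+1/N)^3\big)^q\sum_jw(j)\big((1+4/N)C_j^*+2\tau_j\big)^q.$$
*Both sums range over the jobs of the group.*

*Proof.* Let $t_\ell=(1+1/N)^{\ell-1}T_{i-1}$, and let $L$ be the first index with $t_L\ge NT_i$. Put
$$d_\ell=(1+2/N)t_\ell\quad(\ell\le L),\qquad d_{L+1}=d_L+2T_i.$$
Then $d_{L+1}\le(1+4/N)t_L\le4NT_i$, and Lemma 2 provides a fallback schedule.

The due times determine $c$. Call $f$ large if $s(f)>c/N$, so that every frame with this partition and these due times is fine. Let $H=\lceil Nt_L/c\rceil$. Both $L$ and $H$ depend only on $N$ and $q$.

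We enumerate all such frames with at most $2H+1$ slots per period. There are at most $(K+2)^{L(2H+1)}$ of them. We solve their programs and apply Corollary 1 to the best solution found. The makespan bound follows. For the other bound, it suffices to exhibit one frame and one solution whose value is at most the sum on the right-hand side.

Let $\pi$ be the optimal schedule restricted to the group. Assign to period $\ell$ the operations that $\pi$ completes in $(t_{\ell-1},t_\ell]$, using $[0,t_1]$ for $\ell=1$. Operations completed after $t_L$ stay unassigned.

Split each period into maximal segments that consist either of operations of one large family or of operations of small families. Segments of the first kind become reserved slots, and the others become open slots. Within a period, distinct reserved slots belong to distinct batches. Each of these batches has a setup longer than $c/N$ that ends by time $t_L$. So a period has at most $H$ reserved slots and at most $H+1$ open slots.

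Let $x$ describe this assignment. For a small family $f$ used in slot $k$, put
$$y_{f,k}=1+\frac1c\sum_op(o,f)x_{o,f,k}.$$
All other $y$-variables are zero. Let $z$ assign each job to the period of its last operation, or to $L+1$ if that operation is unassigned. Constraints (2)–(5) and (7) hold by construction.

For (6), compare the load of the first $\ell$ periods with what $\pi$ performs by time $t_\ell$.

- All processing times and all setups $\sigma_k$ are performed by $\pi$.
- The summand $1$ of $y_{f,k}$ corresponds to a setup of $\pi$ directly before the first operation of $f$ in slot $k$. The only possible exception is when that operation is the first of its period. These exceptions cost at most $Lc/N\le t_1/N$ in total, since $Lc\le d_1/(2N^2)$.
- The second summands cost at most $t_\ell/N$ in total, since $s(f)/c\le1/N$.

The load is thus at most $(1+2/N)t_\ell=d_\ell$.

Finally, a job of period $1$ is due at $d_1\le2\tau_j$. A job assigned to an index $\ell\in\{2,\dots,L+1\}$ has $C_j^*>t_{\ell-1}$ and is due at $d_\ell\le(1+4/N)t_{\ell-1}$. This gives the required objective value. ∎

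Concatenating the groups now yields the upper bound.

**Theorem 2.** *For every fixed integer $q\ge1$ and every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with approximation factor $(\kappa_q+\varepsilon)\Lambda\le(\kappa_q+\varepsilon)hr$.*

*Proof.* Schedule the operations with $m(o)=0$ first. By Lemma 2, this takes no time. Then append the schedules of Lemma 3 for the nonempty groups in increasing order. The result is feasible by property 1 of Lemma 2.

Group $i$ starts no later than $\sum_{i'<i}8N^2\Lambda T_{i'}\le16N^2\Lambda T_{i-1}$. All operations of a job of group $i$ lie in this group or are scheduled before it. Hence $C_j\le C'_j+16N^2\Lambda\tau_j$. Lemma 3, the triangle inequality and (11) give
$$\begin{aligned}\|C\|&\le\kappa_q\Lambda(1+1/N)^3\big((1+4/N)\mathrm{OPT}+2\|\tau\|\big)+16N^2\Lambda\|\tau\|\\&\le\Big(\kappa_q(1+1/N)^3(1+4/N)+\frac{136}{N}\Big)\Lambda\,\mathrm{OPT}.\end{aligned}$$
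Here we used $2\kappa_q(1+1/N)^3\le8\le N^2$. Choosing $N$ large enough proves the theorem. ∎

## 6 Lower Bound on the Approximability

We obtain the factors $h$, $r$ and $\kappa_q$ one after another. A *reduction* is a polynomial-time map on SAT formulas. Its YES case is that the formula is satisfiable, and its NO case is that it is not. When we combine reductions, we apply them to the same formula.

A unique game consists of a regular bipartite graph $(V,W,E)$ and a permutation $\pi_e$ of $[R]$ for each edge. A labeling $\varphi:V\cup W\to[R]$ satisfies $e=(v,w)$ if $\varphi(v)=\pi_e(\varphi(w))$. The UGC [8] states that for all $\zeta,\gamma>0$ there are a constant $R$ and a reduction to unique games with the following properties. In the YES case, some labeling satisfies a fraction of at least $1-\zeta$ of the edges. In the NO case, no labeling satisfies more than a fraction $\gamma$. We may replace $R$ by any multiple of it by taking disjoint copies of the label set.

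For $g:\mathbb Z_k^R\to\{0,1\}$, let $\mathrm{Inf}^d_l(g)$ be the degree-$d$ influence of coordinate $l$. We need only two standard properties: these influences sum to at most $d$, and permuting the coordinates permutes them. For $x\in\mathbb Z_k^R$ and a sequence $S$ of coordinates, let $\mathrm{Cube}(x,S)$ be the set of points that agree with $x$ outside $S$.

We use three published results.

**Fact A** (Svensson [21, Theorem 4.1 of the arXiv version], based on [1, 15]). *For all $\nu,\delta_0>0$ and every integer $k$, there are $\eta>0$ and integers $t,d$ with the following property. Let $g_1,\dots,g_t:\mathbb Z_k^R\to\{0,1\}$ have mean at least $\delta_0$. Suppose that no coordinate has degree-$d$ influence above $\eta$ on two of them. Then, for uniformly random $x\in\mathbb Z_k^R$ and $S\in[R]^{\nu R}$, the probability that all $g_j$ vanish on $\mathrm{Cube}(x,S)$ is at most $\delta_0$.*

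**Fact B** (Khot and Regev [9]). *Assume the UGC. For all $r\ge2$ and $\delta>0$, there is a reduction to $r$-uniform hypergraphs on a vertex set $U$ whose minimum vertex cover has size at most $(1/r+\delta)|U|$ in the YES case and at least $(1-\delta)|U|$ in the NO case.*

For $r=1$, a single vertex with a single edge satisfies both bounds.

**Fact C** (Bansal and Khot [1]; see also [20]). *Assume the Bansal–Khot hypothesis. For every $\delta>0$ and every integer $Q\ge1$, there is a reduction to bipartite graphs $(V,W,E)$ with the following properties.*

- *YES: There are partitions $V_1,\dots,V_Q$ of $V$ and $W_1,\dots,W_Q$ of $W$ in which each part has at least a fraction $(1-\delta)/Q$ of its side, and all neighbors of $W_i$ lie in $V_1\cup\dots\cup V_i$.*
- *NO: Any $\delta|V|$ or more vertices of $V$ and any $\delta|W|$ or more vertices of $W$ are joined by an edge.*

### 6.1 The Cost of Precedences

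A *pattern* over an alphabet $\Sigma$ is a sequence $(P_1,\dots,P_h)$ of nonempty subsets of $\Sigma$. A word *realizes* the pattern if there are positions $1\le n_0\le n_1\le\dots\le n_h$ such that every letter of $P_i$ occurs in $[n_{i-1},n_i]$. It realizes the pattern *strictly* if it has $h$ disjoint intervals, ordered from left to right, such that the $i$-th contains all letters of $P_i$.

**Lemma 4.** *Assume the UGC. For all $h\ge1$ and $\delta>0$, there is a reduction that outputs an alphabet $\Sigma$ and a set of patterns with the following properties.*

- *YES: Some word of length at most $(1+\delta)|\Sigma|$ realizes all patterns strictly.*
- *NO: Every word that realizes all patterns has length at least $(1-\delta)h|\Sigma|$.*

*Proof.* Choose $k$ with $(1+h/k)(1+2/k)\le1+\delta$ and $h/k\le\delta/2$. Put $\nu=1/k^2$ and $\delta_0=\min\{2^{-h},\delta/(2h+2)\}$. Take $\eta,t,d$ from Fact A. We start from a unique game with
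$$ht\zeta\le\nu,\qquad(ht)^2(hd/\eta)^2\gamma\le\delta_0,\qquad\nu R\in\mathbb N.$$

**Construction.** A letter is a tuple $(v,e_1,\dots,e_{ht},x,S)$. Here $v\in V$, each $e_j=(v,w_j)$ is an edge at $v$, $x\in\mathbb Z_k^R$, and $S\in[R]^{\nu R}$. Edges may repeat. The letter *sees* the pairs
$$(w_j,\ x'\circ\pi_{e_j})\qquad\text{for } j\le ht\text{ and }x'\in\mathrm{Cube}(x,S),$$
where $(x'\circ\pi)_l=x'_{\pi(l)}$. There is one pattern for each $(w,z)\in W\times\mathbb Z_k^R$. Its $i$-th set consists of all letters that see $(w,z+i\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. These sets are nonempty, and the construction has polynomial size.

**YES case.** Let $\varphi$ satisfy a fraction of at least $1-\zeta$ of the edges. Call a letter *good* if all its edges are satisfied and $\varphi(v)\notin S$. The fraction of other letters is at most $ht\zeta+\nu\le2/k^2$.

The *color* of a good letter is $x_{\varphi(v)}$. Each color has at most $|\Sigma|/k$ letters. A good letter that sees $(w,z)$ has color $z_{\varphi(w)}$.

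Form a word from the blocks $0,\dots,k+h-1$. Block $b$ lists the good letters of color $b\bmod k$ and all letters that are not good. The word has length at most
$$(k+h)(1/k+2/k^2)|\Sigma|\le(1+\delta)|\Sigma|.$$
Read $z_{\varphi(w)}$ as an integer in $\{0,\dots,k-1\}$. Then the $i$-th set of pattern $(w,z)$ is contained in block $z_{\varphi(w)}+i$. So all patterns are realized strictly.

**NO case.** Fix a word that realizes all patterns, with positions $n_i(w,z)$ for pattern $(w,z)$. We show that almost every letter occurs at least $h$ times.

For each $w$, start with $Z_0=\mathbb Z_k^R$ and $\mu_0(w)=1$. For $i=1,\dots,h$, let $\mu_i(w)$ be a median of the values $n_i(w,z)$ over $z\in Z_{i-1}$, and put
$$Z_i^-=\{z\in Z_{i-1}:n_i(w,z)\le\mu_i(w)\},\qquad Z_i=\{z\in Z_{i-1}:n_i(w,z)\ge\mu_i(w)\}.$$
Both sets contain at least half of $Z_{i-1}$. Let $g_{w,i}$ be the indicator function of $Z_i^-+i\mathbf 1$. Its mean is at least $2^{-h}\ge\delta_0$. Every $z\in Z_i^-$ has $n_{i-1}(w,z)\ge\mu_{i-1}(w)$ and $n_i(w,z)\le\mu_i(w)$. This gives the following property.

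$(*)$ A letter that sees a pair $(w,z')$ with $g_{w,i}(z')=1$ occurs in $[\mu_{i-1}(w),\mu_i(w)]$.

Let $\mathcal L(w)$ be the set of coordinates with degree-$d$ influence above $\eta$ on some $g_{w,i}$. It has at most $hd/\eta$ elements. Let $\beta$ be the probability that two independent random edges $e=(v,w)$ and $e'=(v,w')$ at a random $v$ satisfy $\pi_e(\mathcal L(w))\cap\pi_{e'}(\mathcal L(w'))\ne\emptyset$.

Label each $w$ by a random element of $\mathcal L(w)$. Independently, label each $v$ by a random element of $\pi_{e'}(\mathcal L(w'))$ for a random edge $e'=(v,w')$. If a list is empty, use any label. The expected fraction of satisfied edges is at least $\beta(\eta/(hd))^2$. Hence $\beta\le\gamma(hd/\eta)^2$.

It follows that, for all but a fraction $(ht)^2\beta\le\delta_0$ of the tuples $(v,e_1,\dots,e_{ht})$, the sets $\pi_{e_j}(\mathcal L(w_j))$ are pairwise disjoint. Fix such a tuple.

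Partition its indices into sets $J_1,\dots,J_h$ of size $t$, where $J_i$ takes the $t$ remaining indices with the smallest values $\mu_i(w_j)$. Then
$$\mu_i(w_j)\le\mu_i(w_{j'})\qquad\text{for }j\in J_i,\ j'\in J_{i+1}.\tag{12}$$
For each $i$, Fact A applies to the $t$ functions $x'\mapsto g_{w_j,i}(x'\circ\pi_{e_j})$ with $j\in J_i$. So, for all but a fraction $h\delta_0$ of the pairs $(x,S)$, every $J_i$ contains an index $j_i$ whose function is not identically zero on $\mathrm{Cube}(x,S)$.

By $(*)$ and (12), the corresponding letter occurs at positions $y_1,\dots,y_h$ with
$$y_i\le\mu_i(w_{j_i})\le\mu_i(w_{j_{i+1}})\le y_{i+1}\qquad(i<h).$$
These positions are distinct unless the letter stands at one of the positions $\mu_i(w)$ with $i\ge1$. There are at most $h|W|$ such letters. Since $|\Sigma|\ge k|E|\ge k|W|$, they form a fraction of at most $h/k$.

Altogether, the fraction of letters that occur at least $h$ times is at least $1-(h+1)\delta_0-h/k\ge1-\delta$. ∎

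### 6.2 The Cost of Alternatives

We now replace every letter by a copy of a hypergraph. Each occurrence of the letter then has to pay for a vertex cover.

**Lemma 5.** *Assume the UGC. For all $h,r\ge1$ and $\varepsilon>0$, there is a reduction that outputs families, operations and numbers $T_{\rm yes},T_{\rm no}>0$ with $T_{\rm no}\ge(hr-\varepsilon)T_{\rm yes}$. The optimal makespan is at most $T_{\rm yes}$ in the YES case and at least $T_{\rm no}$ in the NO case. Chains have at most $h$ operations, all admissible sets have size $r$, all setup times are $1$, and all processing times are $0$.*

*Proof.* Take the patterns of Lemma 4 and the hypergraph of Fact B, both for a small $\delta$. Let $\mathrm{vc}$ be the size of a minimum vertex cover.

The families are the pairs in $\Sigma\times U$. For each pattern $P$, index $i$, letter $a\in P_i$ and hyperedge $e$, create an operation $(P,i,a,e)$ with admissible set $\{a\}\times e$. It precedes all operations $(P,i',a',e')$ with $i'>i$. The makespan of a schedule is its number of batches. Put
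$$T_{\rm yes}=(1+\delta)(1/r+\delta)|\Sigma||U|,\qquad T_{\rm no}=(1-\delta)^2h|\Sigma||U|.$$
The ratio $T_{\rm no}/T_{\rm yes}$ tends to $hr$ as $\delta\to0$.

In the YES case, take the word of Lemma 4 and a minimum vertex cover $U'$. Replace every occurrence of a letter $a$ by setups for all families in $\{a\}\times U'$. Process $(P,i,a,e)$ at an occurrence of $a$ in the $i$-th interval of $P$, using a vertex of $e\cap U'$. The realization is strict, so this respects the precedences. The makespan is at most $T_{\rm yes}$.

In the NO case, consider any schedule and number its batches. Let $I(P,i,a)$ be the smallest interval of batches that contains the operations $(P,i,a,e)$ for all $e$. The families of these operations determine a vertex cover. So the interval contains at least $\mathrm{vc}$ batches with families in $\{a\}\times U$, and its last batch is one of them.

For each letter $a$ separately, repeatedly select an interval $I(\cdot,\cdot,a)$ with the leftmost right end, mark its last batch, and discard all intervals of $a$ that contain this batch. The selected intervals of $a$ are pairwise disjoint, and every interval of $a$ contains a batch marked for $a$. Hence the number of all batches is at least $\mathrm{vc}$ times the number of marked batches.

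Read the letters of the marked batches as a word. By the precedences, the right end of $I(P,i,a)$ is at most the left end of $I(P,i+1,a')$. The word therefore realizes every pattern, and its length is at least $(1-\delta)h|\Sigma|$. Since $\mathrm{vc}\ge(1-\delta)|U|$, the makespan is at least $T_{\rm no}$. ∎

Together with Lemma 1, this shows that under the UGC the approximation threshold for the makespan is $hr$.

### 6.3 The Cost of Orders

**Theorem 3.** *Assume the Bansal–Khot hypothesis. For all fixed integers $h,r,q\ge1$ and every $\varepsilon>0$, it is NP-hard to approximate the minimum of $\|C\|$ within $\kappa_qhr-\varepsilon$ on instances with chains of at most $h$ operations and admissible sets of size $r$. This holds even for disjoint jobs of weight $1$, precedences only within jobs, unit setup times and zero processing times.*

*Proof.* The hypothesis implies the UGC. Take the instance $I$ of Lemma 5 and the graph $(V,W,E)$ of Fact C.

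For each $v\in V$, create a copy $\mathcal F_v$ of the families of $I$. For each $w\in W$, create a job of weight $1$. For every neighbor $v$ of $w$, this job contains its own copy of the operations and precedences of $I$, with families from $\mathcal F_v$. An isolated $w$ creates no job and is counted with completion time $0$.

In the YES case, go through $V_1,\dots,V_Q$ in this order. For each $v$, run a schedule of $I$ of length at most $T_{\rm yes}$ on $\mathcal F_v$, processing all copies of an operation in the same batch. The jobs of $W_i$ finish by time $\min\{1,i/Q+\delta\}\,|V|T_{\rm yes}$. Hence
$$\frac{\mathrm{OPT}^q}{|W|}\le\Big(\delta+\frac1Q\sum_{i=1}^Q(i/Q+\delta)^q\Big)\big(|V|T_{\rm yes}\big)^q.$$
The first factor on the right tends to $1/(q+1)$ as $Q\to\infty$ and $\delta\to0$.

In the NO case, consider any schedule. Call $v$ *full* once at least $T_{\rm no}$ setups of families in $\mathcal F_v$ have been performed. A finished job $w$ has completed a copy of $I$ for each of its neighbors, so all its neighbors are full.

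Before time $(1-\delta)|V|T_{\rm no}$, more than $\delta|V|$ vertices are not full. No finished job is adjacent to any of them, so fewer than $\delta|W|$ jobs are finished. Therefore
$$\frac{\mathrm{OPT}^q}{|W|}\ge(1-\delta)^{q+1}\big(|V|T_{\rm no}\big)^q.$$

For suitable $Q$ and $\delta$, the ratio of the two bounds on OPT is arbitrarily close to $\kappa_qT_{\rm no}/T_{\rm yes}$. By Lemma 5, it can thus be made larger than $\kappa_qhr-\varepsilon$. ∎

In the problem of Happach and Schulz [6], the jobs form two sets $A$ and $B$. AND-precedences run within these sets, and each job of $B$ has at most $\Delta$ OR-predecessors in $A$. The objective is the total weighted completion time.

**Corollary 2.** *Assume the Bansal–Khot hypothesis. For all fixed $\Delta\ge1$ and $\varepsilon>0$, this problem is NP-hard to approximate within $2\Delta-\varepsilon$.*

*Proof.* Use Theorem 3 with $h=q=1$ and $r=\Delta$. Each family becomes a job in $A$ of length $1$ and weight $0$. Each operation becomes a job in $B$ of length and weight $0$, whose OR-predecessors are its admissible families. Each of our jobs becomes a job in $B$ of length $0$ and weight $1$, whose AND-predecessors are its operations.

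Our instance has no precedences and no processing times. So every operation can be moved to the first batch of any admissible family, and no family needs a second setup. The two optimal values are therefore equal. ∎

## 7 Future Work

The degree of the polynomial in Theorem 2 is very large because of the enumeration of frames. It would be useful to reach the same factor in time polynomial in $1/\varepsilon$.

Our hard jobs contain many mutually incomparable operations. If every job is a single chain, the threshold may be smaller.

Finally, we treat only one machine and setup times that depend on a single family. We do not know the thresholds for the parallel machine models surveyed in [11], or for the major and minor setups that are common in the setup literature [10].

## References

1. Bansal, N., Khot, S.: Optimal long code test with one free bit. In: FOCS, pp. 453–462 (2009)
2. Bhatia, R., Khuller, S., Naor, J.: The loading time scheduling problem. Journal of Algorithms 36(1), 1–33 (2000)
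3. Divakaran, S., Saks, M.E.: Approximation algorithms for problems in scheduling with set-ups. Discrete Applied Mathematics 156(5), 719–729 (2008)
4. Gerodimos, A.E., Glass, C.A., Potts, C.N., Tautenhahn, T.: Scheduling multi-operation jobs on a single machine. Annals of Operations Research 92, 87–105 (1999)
5. Hall, L.A., Schulz, A.S., Shmoys, D.B., Wein, J.: Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. Mathematics of Operations Research 22(3), 513–544 (1997)
6. Happach, F., Schulz, A.S.: Approximation algorithms and LP relaxations for scheduling problems related to min-sum set cover. arXiv:2001.07011 (2020)
7. Jansen, K., Ohnesorge, F.: The approximation threshold for moldable precedence scheduling. arXiv:2612.48269
8. Khot, S.: On the power of unique 2-prover 1-round games. In: STOC, pp. 767–775 (2002)
9. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within 2−ε. Journal of Computer and System Sciences 74(3), 335–349 (2008)
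10. Allahverdi, A., Ng, C.T., Cheng, T.C.E., Kovalyov, M.Y.: A survey of scheduling problems with setup times or costs. European Journal of Operational Research 187(3), 985–1032 (2008)
11. Leung, J.Y., Li, H., Pinedo, M.: Order scheduling models: an overview. In: Multidisciplinary Scheduling: Theory and Applications, pp. 37–53. Springer (2005)
12. Levi, R., Roundy, R., Shmoys, D.B., Sviridenko, M.: A constant approximation algorithm for the one-warehouse multiretailer problem. Management Science 54(4), 763–776 (2008)
13. Lindermayr, A., Liu, Z., Megow, N.: Polytope scheduling with groups: Unified models and optimal guarantees. Preprint (2025)
14. Mäcker, A., Meyer auf der Heide, F., Pukrop, S.: Approximating weighted completion time for order scheduling with setup times. In: SOFSEM (2020). arXiv:1910.08360
15. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: invariance and optimality. Annals of Mathematics 171(1), 295–341 (2010)
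16. Ng, C.T., Cheng, T.C.E., Yuan, J.J.: Strong NP-hardness of the single machine multi-operation jobs total completion time scheduling problem. Information Processing Letters 82(4), 187–191 (2002)
17. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
18. Schulz, A.S., Skutella, M.: Random-based scheduling: New approximations and LP lower bounds. In: RANDOM, pp. 119–133 (1997)
19. Sitters, R., Yang, L.: A (2+ε)-approximation for precedence constrained single machine scheduling with release dates and total weighted completion time objective. Operations Research Letters 46(4), 438–442 (2018)
20. Svensson, O.: Hardness of precedence constrained scheduling on identical machines. SIAM Journal on Computing 40(5), 1258–1274 (2011)
21. Svensson, O.: Hardness of vertex deletion and project scheduling. Theory of Computing 9, 759–781 (2013). arXiv:1206.3408
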